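# A sorting algorithm for the minimum partial set multi-cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the minimum partial set multi-cover problem (MinPSMC), each of $n$ elements $e$ lies in $f_e$ sets of a nonnegatively weighted collection and has a requirement $r_e$ with $1\le r_e\le f_e$. One seeks a lightest sub-collection meeting the requirements of at least $k$ elements. For bounded requirements, Ran, Shi, Tang and Zhang gave a primal-dual algorithm with stated performance ratio $B+\sqrt{nB}$, where $B=\max_e\binom{f_e}{r_e}$. We give a short elementary proof that this ratio is attainable in polynomial time, using a different algorithm. It sorts the sets by an explicit score, extends each prefix to a feasible solution, and returns the best one. Two double counts and the inequality $p(1-p)\le 1/4$ show that its ratio is at most $\sqrt{nD}$, where $D=\max_e(f_e-r_e+1)\le B$. The requirements need not be bounded. A greedy variant has ratio at most $\sqrt{2n}$, whatever the frequencies and requirements.

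**Keywords** Partial set multi-cover · Minimum $k$-union · Double counting · Greedy algorithm · Approximation algorithm

## 1 Introduction

This paper gives a simple proof of an approximation theorem for the following problem.

**Definition 1.1** (*Minimum Partial Set Multi-Cover (MinPSMC)*) An instance $(E,\mathcal S,w,r,k)$ consists of a set $E$ of $n$ elements, a collection $\mathcal S$ of $m$ subsets of $E$ with weights $w_S\ge0$, positive integer requirements $r_e$ for $e\in E$, and an integer $k\le n$. A sub-collection $\mathcal F\subseteq\mathcal S$ *fully covers* $e$ if at least $r_e$ of its members contain $e$. It is *feasible* if it fully covers at least $k$ elements. The task is to find a feasible $\mathcal F$ minimizing $w(\mathcal F)=\sum_{S\in\mathcal F}w_S$.

The *frequency* $f_e$ is the number of sets containing $e$. As usual, we assume throughout that $r_e\le f_e$. Put

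$$
r_{\max}=\max_{e\in E}r_e,\qquad B=\max_{e\in E}\binom{f_e}{r_e},\qquad D=\max_{e\in E}\,(f_e-r_e+1).
$$

Taking $r_e\equiv1$ gives partial set cover, and taking $k=n$ gives set multi-cover. The general problem models seed selection in a social network, where a person is persuaded only by sufficiently many neighbors and only part of the population has to be persuaded. The main theorem of Ran et al. (2020, Theorem 4.12), stated as a result about the problem, is the following.

**Theorem 1.2** *If $r_{\max}$ is bounded by a constant, then MinPSMC has a polynomial-time algorithm with performance ratio at most $B+\sqrt{nB}$.*

### 1.1 Related works

Partial set cover and set multi-cover both have logarithmic performance ratios (Slavík 1997; Rajagopalan and Vazirani 1993). Their combination is harder: Ran et al. (2020) showed that MinPSMC inherits the inapproximability of the densest subgraph problem under the exponential time hypothesis.

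Their approach to Theorem 1.2 lists all the ways of covering each element with exactly $r_e$ sets, which is why $r_{\max}$ must be bounded. It then relaxes the problem through the Lovász extension, passes to a linear program with exponentially many variables, and raises dual variables using parametric submodular minimization. A second stage deals with overshoot in the last round. Later, Ran et al. (2021) removed the dependence on $r_{\max}$ by studying minimum density sub-collections. Their ratio is $4\log n\,H(\Delta)\ln k+2\sqrt n\log n$, where $\Delta$ is the largest size of a set and $H$ is the harmonic number.

The case $r_e=f_e$, $w_S\equiv1$ is the minimum $k$-union problem. In our notation, Chlamtáč et al. (2016) obtained ratio $2\sqrt n$ for it. They repeatedly compute a least expanding set, by network flow or linear programming, and finish with the individually cheapest elements. Theirs is the shortest earlier argument of this kind that we know. A much more involved algorithm attains $O(n^{1/4+\varepsilon})$ in that special case (Chlamtáč et al. 2017).

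The closest precedent for our method comes from the red-blue set cover problem of Carr et al. (2000). Peleg (2007) pays outright for the items of high degree, so that overcounting the remaining items costs little. Chlamtáč et al. (2023) use a similar step. We borrow this idea, as well as the finishing step of Chlamtáč et al. (2016) and Ran et al. (2020). The greedy rule in Sect. 4 is the standard one for submodular cover (Wolsey 1982).

### 1.2 Our contribution

We prove two results, both for arbitrary nonnegative weights and without any bound on $r_{\max}$.

(i) A deterministic polynomial-time algorithm has ratio at most $\sqrt{nD}\le\sqrt{nB}$, which implies Theorem 1.2. The algorithm uses only arithmetic and sorting, and the proof invokes no outside result. Two ingredients are added to the high-degree idea. The degree is normalized by covering costs, which handles the weights and avoids guessing the optimum. The degree threshold is averaged over an interval, which saves the usual factor $2$ and so gives the theorem with its exact constant.

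(ii) If the order of the sets is chosen greedily, the ratio is at most $\sqrt{2n}$. Thus the ratio $O(\sqrt n)$, which Theorem 1.2 gives for bounded $B$, holds for all instances. This also removes the logarithmic factors from the bound of Ran et al. (2021).

Section 2 fixes notation. Section 3 proves (i), completing the proof of Theorem 1.2. Section 4 is a supplement that proves (ii). Section 5 concludes.

## 2 Preliminaries

Fixing $r_e-1$ of the sets containing $e$ and varying one further set shows that $\binom{f_e}{r_e}\ge f_e-r_e+1$. Hence

$$
D\le B. \tag{1}
$$

We may assume that all weights are positive. Indeed, take all sets of weight zero for free, delete the elements they fully cover, and lower $k$ and the other requirements accordingly. (Repeated sets are allowed.) This preserves the optimal value and each remaining difference $f_e-r_e$, so neither $n$ nor $D$ grows. We also assume $k\ge1$, since otherwise nothing more has to be chosen.

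**Definition 2.1** (*Completion*) For $\mathcal F\subseteq\mathcal S$ and $e\in E$, let $\mathcal A_{\mathcal F}(e)$ be a lightest sub-collection of $\mathcal S\setminus\mathcal F$ whose union with $\mathcal F$ fully covers $e$. It is found by taking the lightest sets outside $\mathcal F$ that contain $e$, as many as $e$ still needs. Write

$$
c_{\mathcal F}(e)=w(\mathcal A_{\mathcal F}(e)),\qquad c(e)=c_\emptyset(e)>0 .
$$

The *completion* $\overline{\mathcal F}$ is obtained from $\mathcal F$ by adding $\mathcal A_{\mathcal F}(e)$ for $k$ elements $e$ with the smallest values of $c_{\mathcal F}(e)$. Ties are broken arbitrarily.

Every completion is feasible and can be computed in polynomial time.

For the analysis, fix an optimal solution $\mathcal O$, of weight $opt>0$, and a set $K$ of $k$ elements that it fully covers. Then

$$
c(e)\le opt\quad(e\in K),\qquad\qquad w_S\le opt\quad(S\in\mathcal O). \tag{2}
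$$

Since the completion uses the $k$ smallest values of $c_{\mathcal F}$,

$$
w(\overline{\mathcal F})\le w(\mathcal F)+\sum_{e\in K}c_{\mathcal F}(e). \tag{3}
$$

## 3 Sorting algorithm

### 3.1 The algorithm

Completing elements one at a time is wasteful because a set that serves many elements is charged many times in (3). The algorithm therefore buys such sets in advance. It recognizes them by the *score*

$$
d_S=\sum_{e\in S}\frac1{\max\{c(e),\,w_S\}}. \tag{4}
$$

> **Algorithm 1**
>
> **Input:** An instance $(E,\mathcal S,w,r,k)$ of MinPSMC.
> **Output:** A feasible sub-collection.
>
> 1. Order the sets so that $d_{S_1}\ge d_{S_2}\ge\dots\ge d_{S_m}$.
> 2. For $j=0,1,\dots,m$, compute the completion of $\{S_1,\dots,S_j\}$.
> 3. Output the lightest of these completions.

The output is feasible, and the running time is polynomial whatever the requirements are.

### 3.2 Performance analysis

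The first lemma shows that the sets of high score have small total weight. The second shows that the sets of low score cause little waste.

**Lemma 3.1** $\displaystyle\sum_{S\in\mathcal S}w_Sd_S\le nD$.

*Proof* The sum equals

$$
\sum_{e\in E}\ \sum_{S\ni e}\frac{w_S}{\max\{c(e),w_S\}} .
$$

The $r_e$ lightest sets containing $e$ have total weight $c(e)$, so together they contribute $1$ to the inner sum. Each of the other $f_e-r_e$ sets contributes at most $1$. Hence the inner sum is at most $D$. $\square$

**Lemma 3.2** *For every $\mathcal F\subseteq\mathcal S$,*

$$
w(\overline{\mathcal F})\le w(\mathcal F)+opt\sum_{S\in\mathcal O\setminus\mathcal F}w_Sd_S .
$$

*Proof* An element $e\in K$ becomes fully covered if we add to $\mathcal F$ the sets of $\mathcal O\setminus\mathcal F$ that contain it. Therefore

$$
\sum_{e\in K}c_{\mathcal F}(e)\le\sum_{S\in\mathcal O\setminus\mathcal F}w_S\,|S\cap K| .
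$$

For $S\in\mathcal O$, each element of $S\cap K$ contributes at least $1/opt$ to $d_S$, by (2). So $|S\cap K|\le opt\cdot d_S$, and the lemma follows from (3). $\square$

**Theorem 3.3** *Algorithm 1 has performance ratio at most $\sqrt{nD}$.*

*Proof* Put $T=2\sqrt{nD}/opt$, choose $\theta$ uniformly from $[0,T]$, and let $\mathcal F=\{S: d_S>\theta\}$. This is always one of the prefixes tried by the algorithm, so the output has weight at most $\mathbb E[w(\overline{\mathcal F})]$.

A set $S$ belongs to $\mathcal F$ with probability $p_S=\min\{1,d_S/T\}$. Since either $p_S=1$ or $d_S=Tp_S$, we have

$$
d_S(1-p_S)=Tp_S(1-p_S)\le T/4 .
$$

Taking expectations in Lemma 3.2 and then using Lemma 3.1,

$$
\mathbb E[w(\overline{\mathcal F})]
\le\sum_{S\in\mathcal S}w_Sp_S+opt\sum_{S\in\mathcal O}w_Sd_S(1-p_S)
\le\frac{nD}{T}+\frac{T\cdot opt^2}{4}
=\sqrt{nD}\cdot opt . \qquad\square
$$

By (1), $\sqrt{nD}\le B+\sqrt{nB}$, so Theorem 1.2 is proved. Note that $T$ and $\theta$ occur only in the analysis. The algorithm is deterministic and does not need to know $opt$.

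## 4 Improvement for large frequencies

The factor $D$ arises in Lemma 3.1 because an element contributes to the scores of more sets than it needs. This can be avoided by updating the scores after each choice. For $\mathcal F\subseteq\mathcal S$ and $S\notin\mathcal F$, define

$$
\Phi(\mathcal F)=\sum_{e\in E}\frac{c_{\mathcal F}(e)}{c(e)},\qquad
g_{\mathcal F}(S)=\Phi(\mathcal F)-\Phi(\mathcal F\cup\{S\}).
$$

Then $\Phi(\emptyset)=n$ and $\Phi(\mathcal S)=0$. Enlarging $\mathcal F$ never increases $c_{\mathcal F}(e)$, so every element contributes a nonnegative amount to $g_{\mathcal F}(S)$.

> **Algorithm 2**
>
> **Input:** An instance $(E,\mathcal S,w,r,k)$ of MinPSMC.
> **Output:** A feasible sub-collection.
>
> 1. Set $\mathcal F_0=\emptyset$.
> 2. For $j=1,\dots,m$, choose $S_j\notin\mathcal F_{j-1}$ maximizing $g_{\mathcal F_{j-1}}(S_j)/w_{S_j}$, and set $\mathcal F_j=\mathcal F_{j-1}\cup\{S_j\}$.
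> 3. Output the lightest of $\overline{\mathcal F_0},\dots,\overline{\mathcal F_m}$.

This algorithm also runs in polynomial time. The next lemma takes the place of Lemma 3.2. Its proof is a standard exchange argument.

**Lemma 4.1** *For every $\mathcal F\subseteq\mathcal S$,*

$$
w(\overline{\mathcal F})\le w(\mathcal F)+opt\sum_{S\in\mathcal O\setminus\mathcal F}g_{\mathcal F}(S).
$$

*Proof* Fix $e\in K$ and let $\mathcal A=\mathcal A_{\mathcal F}(e)$. Since $\mathcal O$ fully covers $e$, at least $|\mathcal A|$ sets of $\mathcal O\setminus\mathcal F$ contain $e$. So we can assign to the members $A\in\mathcal A$ distinct sets $\sigma(A)\in\mathcal O\setminus\mathcal F$ containing $e$, with $\sigma(A)=A$ whenever $A\in\mathcal O$.

By distinctness, $\sigma(A)\notin\mathcal A\setminus\{A\}$. Hence $\mathcal F\cup\{\sigma(A)\}$ together with $\mathcal A\setminus\{A\}$ fully covers $e$, and so

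$$
w_A\le c_{\mathcal F}(e)-c_{\mathcal F\cup\{\sigma(A)\}}(e).
$$

Summing over $A\in\mathcal A$ and adding nonnegative terms gives

$$
c_{\mathcal F}(e)\le\sum_{S\in\mathcal O\setminus\mathcal F}\bigl(c_{\mathcal F}(e)-c_{\mathcal F\cup\{S\}}(e)\bigr).
$$

Multiply the right side by $opt/c(e)$, which is at least $1$ by (2), and sum over $e\in K$. This yields

$$
\sum_{e\in K}c_{\mathcal F}(e)\le opt\sum_{S\in\mathcal O\setminus\mathcal F}g_{\mathcal F}(S),
$$

and the lemma follows from (3). $\square$

**Theorem 4.2** *Algorithm 2 has performance ratio at most $\sqrt{2n}$.*

*Proof* Let $R$ be the weight of the output. Put $h_j=w(\mathcal F_j)$ and $\theta_j=g_{\mathcal F_{j-1}}(S_j)/w_{S_j}\ge0$. By the greedy choice, $g_{\mathcal F_{j-1}}(S)\le\theta_jw_S$ for all $S\notin\mathcal F_{j-1}$. Lemma 4.1 thus gives $R\le h_{j-1}+opt^2\,\theta_j$, and so

$$
R-h\le opt^2\,\theta_j\qquad\text{for all } h\in[h_{j-1},h_j].
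$$

These intervals cover $[0,R]$, because $R\le w(\mathcal S)=h_m$. Therefore

$$
\frac{R^2}{2}=\int_0^R(R-h)\,dh
\le opt^2\sum_{j=1}^m\theta_jw_{S_j}
=opt^2\bigl(\Phi(\emptyset)-\Phi(\mathcal S)\bigr)
=n\cdot opt^2 . \qquad\square
$$

## 5 Conclusion and discussion

Sorting the sets once and completing each prefix gives ratio $\sqrt{nD}$ for MinPSMC. This proves Theorem 1.2 without the additive term $B$ and without the restriction on $r_{\max}$. The greedy order gives ratio $\sqrt{2n}$. We have not revisited the other two results of Ran et al. (2020), namely the hardness bound and the ratio $1+\sqrt2\,n^{1/4}$ for the graph case.

Our guarantees concern the algorithms above, not the primal-dual procedure of that paper. The following remark, which is not used in any proof, explains why we state Theorem 1.2 as a result about the problem.

**Remark 5.1** Algorithm 1 of Ran et al. (2020) leaves ties unspecified, and the stated bound does not hold for every way of breaking them. Take elements $a_1,\dots,a_q,b_1,\dots,b_q$, with $r_e\equiv1$ and $k=n=2q$. Give $\{b_1,\dots,b_q\}$ weight $1/4$, give $\{a_1,\dots,a_q\}$ weight $5/4$, and give each pair $\{a_i,b_l\}$ weight $1/i$. Then $B=q+1$ and $opt\le3/2$, so $(B+\sqrt{nB})\,opt=O(q)$.

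By equation (16) of that paper, each round selects a family of incidences $(e,S)$, with $e\in S$ uncovered, that minimizes the total weight of the sets involved divided by the number of incidences. The first round takes $\{b_1,\dots,b_q\}$. When exactly $a_1,\dots,a_i$ remain uncovered, the minimum is $1/i$, and the largest minimizer uses all $q$ pairs containing $a_i$. All rounds except the last are kept in the output. So, if the largest minimizer is always chosen, the output has weight at least $q(H(q)-1)=\Theta(q\log q)$.

Two questions remain. Does some equally simple order of the sets attain ratio $\sqrt n$ on all instances, as Algorithm 1 does when $D=1$? And can the ratio $O(n^{1/4+\varepsilon})$ known for minimum $k$-union be extended to MinPSMC?
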